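\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem*{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}

\newcommand{\D}{\mathrm{D}}
\newcommand{\DA}{\mathrm{D}^{\forall}}
\newcommand{\DE}{\mathrm{D}^{\exists}}
\newcommand{\inc}[1]{{\asymp_{#1}}}
\newcommand{\lang}[1]{\mathcal{L}_{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MC}{\mathit{MC}}
\renewcommand{\emptyset}{\varnothing}

\title{Three worlds for three forms of distributed belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

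\begin{abstract}
When there are at least two agents, the language of \emph{bold} distributed belief is strictly less expressive than that of \emph{cautious} distributed belief, and the latter is strictly less expressive than that of standard distributed belief. This hierarchy is due to Lindqvist, Vel\'azquez-Quesada and {\AA}gotnes, whose proof develops a notion of bisimulation for each of the two weaker languages. This paper gives a short, self-contained proof without bisimulations. Both separations take place on a single frame with three worlds, and each is an induction of a few lines. The frame is serial, transitive and Euclidean, so the hierarchy is also strict over KD45 models. Models with fewer than three worlds cannot separate the bold language from the cautious one.
\end{abstract}

\section{Introduction}

In epistemic logic \citep{Hintikka1962,Fagin1995}, an agent's information is described by the set of worlds she regards as possible. A group pools its information by intersecting these sets, and whatever holds throughout the intersection is the group's \emph{distributed} knowledge or belief ($\D$). Beliefs can be mistaken, so the intersection can be empty. The group then believes everything.

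\citet{Lindqvist2024}, extending \citet{Lindqvist2022}, study two remedies, both based on the maximal subgroups whose intersection is non-empty. \emph{Cautious} distributed belief ($\DA$) asks for the support of all these subgroups, and \emph{bold} distributed belief ($\DE$) asks for the support of one. Their comparison of the three notions culminates in the hierarchy
\[
  \lang{\DE} \prec \lang{\DA} \prec \lang{\D},
\]
which needs at least two agents. They also show that both gaps close once the languages can say that a group is inconsistent.

Most of the work in their proof goes into strictness. For $\DA$ they introduce a relation and its bisimulation, and appeal to the usual invariance theorem \citep{Blackburn2001}. For $\DE$ they pass to neighbourhood semantics and monotonic bisimulation \citep{Pacuit2017}, again with an invariance theorem. The forth and back clauses are then verified on two pairs of models, with five and eight worlds respectively. The second pair is not serial, so it does not separate the languages over KD45, the usual class of models for belief.

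This paper replaces those steps with one frame. It has three worlds; one agent always rules out the same world, and every other agent sees exactly which world is actual. With all atoms false, no cautious formula distinguishes any two worlds. With all atoms true at two suitable worlds, no bold formula distinguishes those two. Both claims are read off a table with six entries, and no outside result is used. Since the frame is KD45, the same argument gives the hierarchy over that class too.

Several ingredients come from earlier work. The definability equivalences are those of \citet{Lindqvist2024}, one of them slightly shortened, and they are proved again here. The two distinguishing formulas are also theirs. So is the idea, visible in their eight-world example, that bold belief overlooks a conflict which is caused only by duplicating a world. Duplicating worlds is the standard way of showing that distributed knowledge is not definable from individual knowledge \citep[see, e.g.,][]{Roelofsen2007,Ditmarsch2015}. Direct induction on a small model is standard as well; \citet{Liang2024} use it, with the formula $\D_{\{a,b\}}\bot$, for other group modalities. The contribution here is the frame, on which these ideas yield both separations with almost no checking.

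\medskip\noindent\textbf{Outline}\; Section~\ref{sec:basic} gives the definitions, the theorem and the frame. Section~\ref{sec:DA} compares the cautious language with the standard one. Section~\ref{sec:DE} compares the bold language with the cautious one, completes the proof, and shows that neither the number of agents nor the number of worlds can be lowered. Section~\ref{sec:end} concludes.

\section{Basic definitions}\label{sec:basic}

Fix a finite non-empty set $A$ of agents and a countable non-empty set $P$ of atoms. The letters $G,H,K$ range over \emph{groups}, that is, non-empty subsets of $A$. The symbol $\subset$ denotes proper inclusion.

\begin{defi}[Belief model]
A \emph{belief model} $\M=\langle W,R,V\rangle$ consists of a non-empty set $W$ of worlds, a relation $R_i\subseteq W\times W$ for each $i\in A$, and a valuation $V\colon P\to 2^W$. It is a \emph{KD45 model} if every $R_i$ is serial, transitive and Euclidean. The \emph{conjecture sets} of an agent and of a group at $w$ are
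\[
  C_i(w):=\{v\in W\mid wR_iv\},\qquad C_G(w):=\bigcap_{i\in G}C_i(w).
\]
A group $H$ is \emph{consistent} at $w$ if $C_H(w)\neq\emptyset$. Write $\MC_G(w)$ for the set of $\subseteq$-maximal elements among the subgroups of $G$ that are consistent at $w$.
\end{defi}

\begin{defi}[Three forms of distributed belief]
Atoms, $\lnot$ and $\land$ are interpreted as usual, and
\begin{center}
\begin{tabular}{l@{\qquad iff\qquad}l}
  $\M,w\vDash\D_G\varphi$  & $\M,v\vDash\varphi$ for all $v\in C_G(w)$,\\
  $\M,w\vDash\DA_G\varphi$ & $\M,w\vDash\D_H\varphi$ for all $H\in\MC_G(w)$,\\
  $\M,w\vDash\DE_G\varphi$ & $\M,w\vDash\D_H\varphi$ for some $H\in\MC_G(w)$,\\
  $\M,w\vDash\inc{G}$      & $C_G(w)=\emptyset$.
\end{tabular}
\end{center}
The language $\lang{X}$ is built from atoms with $\lnot$, $\land$ and the operators listed in $X$, each available for every group. The other connectives, $\top$ and $\bot$ are the usual abbreviations, and an empty disjunction is $\bot$. Write $\vDash\varphi$ if $\varphi$ is true at all worlds of all belief models.
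\end{defi}

One consequence of the definitions will be used repeatedly:
\begin{equation}\label{eq:agree}\tag{$*$}
  \text{if $G$ is consistent at $w$, then $\D_G\varphi$, $\DA_G\varphi$ and $\DE_G\varphi$ are equivalent at $w$.}
\end{equation}
The reason is that $\MC_G(w)=\{G\}$ in this case.

\begin{defi}[Relative expressivity]
Over a class $\mathbf{C}$ of belief models, $\lang{1}\preccurlyeq\lang{2}$ means that for each formula of $\lang{1}$ there is a formula of $\lang{2}$ true at exactly the same worlds in every model of $\mathbf{C}$. Write $\lang{1}\approx\lang{2}$ if the converse also holds, and $\lang{1}\prec\lang{2}$ if $\lang{1}\preccurlyeq\lang{2}$ holds but its converse does not.
\end{defi}

The case of the following theorem in which $\mathbf{C}$ is the class of all belief models is the result of \citet{Lindqvist2024}.

\begin{theo}
Let $|A|\geq2$, and let $\mathbf{C}$ be any class of belief models that contains all KD45 models. Over $\mathbf{C}$,
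\[
  \lang{\DE}\prec\lang{\DA}\prec\lang{\D}
  \qquad\text{and}\qquad
  \lang{\DE,\asymp}\approx\lang{\DA,\asymp}\approx\lang{\D}.
\]
\end{theo}

Until the end of Section~\ref{sub:const}, fix such a class $\mathbf{C}$ and two distinct agents $a,b$. Each claim $\lang{1}\preccurlyeq\lang{2}$ will follow from valid equivalences that eliminate the operators of $\lang{1}$, applied from the innermost subformulas outwards. Each claim $\lang{1}\not\preccurlyeq\lang{2}$ will follow from two worlds that agree on all of $\lang{2}$ but not on all of $\lang{1}$. In both separations these are the worlds $1$ and $2$ of the following frame.

\begin{exam}[The frame]\label{exa:frame}
Let $W=\{0,1,2\}$ and, for every $w\in W$, let
\[
  C_a(w)=\{0,1\},\qquad C_i(w)=\{w\}\quad\text{for all } i\neq a.
\]
The relations of $a$ and $b$ are drawn below.
\begin{center}
\begin{tikzpicture}[thick,>=stealth,font=\footnotesize,
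    world/.style={draw,rounded corners,fill=gray!15,minimum size=16pt}]
  \node[world] (n0) at (0,0) {$0$};
  \node[world] (n1) at (2.6,0) {$1$};
  \node[world] (n2) at (1.3,1.2) {$2$};
  \path (n0) edge[<->] node[below] {$a$} (n1)
        (n2) edge[->] node[above left] {$a$} (n0)
        (n2) edge[->] node[above right] {$a$} (n1)
        (n0) edge[loop left] node {$a,b$} (n0)
        (n1) edge[loop right] node {$a,b$} (n1)
        (n2) edge[loop above] node {$b$} (n2);
\end{tikzpicture}
\end{center}
For every agent $i$, the set $C_i(w)$ is non-empty and $C_i(v)=C_i(w)$ for all $v\in C_i(w)$. So every model on this frame is KD45, and hence belongs to $\mathbf{C}$.

A group is inconsistent at $w$ exactly when $w=2$ and the group contains both $a$ and another agent. For such a group $G$ we have $\MC_G(2)=\{G\setminus\{a\},\{a\}\}$. The sets $C_H(w)$ with $H\in\MC_G(w)$ are therefore the following.
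\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
  \toprule
                    & $w\in\{0,1\}$ & $w=2$\\
  \midrule
  $G=\{a\}$         & $\{0,1\}$     & $\{0,1\}$\\
  $a\notin G$       & $\{w\}$       & $\{2\}$\\
  $\{a\}\subset G$  & $\{w\}$       & $\{2\}$ and $\{0,1\}$\\
  \bottomrule
\end{tabular}
\end{center}
Thus $\DA_G\varphi$ says that $\varphi$ holds throughout every set in the relevant entry, and $\DE_G\varphi$ says that it holds throughout at least one of them.
\end{exam}

\section{Cautious distributed belief}\label{sec:DA}

The standard modality can test subgroups for consistency, and this is enough to define the cautious one.

\begin{prop}\label{pro:DA}
$\displaystyle\vDash\DA_G\varphi\leftrightarrow\bigwedge_{H\subseteq G}\Big(\D_H\varphi\lor\bigvee_{H\subset K\subseteq G}\lnot\D_K\bot\Big)$.
\end{prop}
\begin{proof}
At a world $w$, the conjunct for $H$ is true if $H$ is inconsistent or has a consistent proper extension within $G$. The remaining subgroups $H$ are exactly the members of $\MC_G(w)$, and for them the conjunct amounts to $\D_H\varphi$.
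\end{proof}

The cautious language, in contrast, cannot test a group for consistency.

\begin{fact}\label{fct:DA}
$\lang{\D}\not\preccurlyeq\lang{\DA}$.
\end{fact}
\begin{proof}
On the frame of Example~\ref{exa:frame}, make every atom false everywhere. By induction, every formula of $\lang{\DA}$ is then true everywhere or false everywhere. The atomic and Boolean cases are immediate. If $\varphi$ is true everywhere, so is $\DA_G\varphi$. If $\varphi$ is false everywhere, so is $\DA_G\varphi$, because each entry of the table lists a non-empty set.

However, $\D_{\{a,b\}}\bot$ is false at $1$ and true at $2$.
\end{proof}

\begin{coro}\label{cor:DA}
$\lang{\DA}\prec\lang{\D}$.
\end{coro}

\section{Bold distributed belief}\label{sec:DE}

\subsection{Relationship between the bold and the cautious language}

A bold belief of a group is a cautious belief of some subgroup whose cautious beliefs are consistent.

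\begin{prop}\label{pro:DE}
$\displaystyle\vDash\DE_G\varphi\leftrightarrow\bigvee_{H\subseteq G}\big(\DA_H\varphi\land\lnot\DA_H\bot\big)$.
\end{prop}
\begin{proof}
Fix a world $w$. $(\Rightarrow)$ Take $H\in\MC_G(w)$ with $\D_H\varphi$ true at $w$. Since $H$ is consistent, \eqref{eq:agree} makes the disjunct for $H$ true.

$(\Leftarrow)$ Suppose the disjunct for $H$ is true. By $\lnot\DA_H\bot$ there is some $K\in\MC_H(w)$, and by $\DA_H\varphi$ the formula $\varphi$ holds throughout $C_K(w)$. As $G$ is finite, the consistent group $K$ extends to some $K'\in\MC_G(w)$. Then $C_{K'}(w)\subseteq C_K(w)$, so $K'$ witnesses $\DE_G\varphi$.
\end{proof}

For the second separation only the valuation changes.

\begin{fact}\label{fct:DE}
$\lang{\DA}\not\preccurlyeq\lang{\DE}$.
\end{fact}
\begin{proof}
On the frame of Example~\ref{exa:frame}, make every atom true exactly at $1$ and $2$. By induction, these two worlds agree on every formula of $\lang{\DE}$. The atomic and Boolean cases are immediate. Suppose they agree on $\varphi$, and consider $\DE_G\varphi$.

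In the first row of the table, the two worlds have the same entry. In the other two rows, $\DE_G\varphi$ holds at $1$ if and only if $\varphi$ holds at $1$. It also holds at $2$ if and only if $\varphi$ holds at $2$: the extra set $\{0,1\}$ in the last row adds nothing, since truth of $\varphi$ at $1$ already gives its truth at $2$. So $1$ and $2$ agree on $\DE_G\varphi$.

However, for any atom $p$, the formula $\DA_{\{a,b\}}p$ is true at $1$ and false at $2$, because $p$ holds throughout $\{1\}$ but not throughout $\{0,1\}$.
\end{proof}

\begin{coro}\label{cor:DE}
$\lang{\DE}\prec\lang{\DA}$.
\end{coro}

\subsection{Adding the inconsistency constant}\label{sub:const}

\begin{prop}\label{pro:const}
$\lang{\DE,\asymp}\approx\lang{\DA,\asymp}\approx\lang{\D}$.
\end{prop}
\begin{proof}
We have $\vDash\D_G\varphi\leftrightarrow(\inc{G}\lor\DE_G\varphi)$: both sides are true where $G$ is inconsistent, and \eqref{eq:agree} applies elsewhere. This gives the first step of the cycle
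\[
  \lang{\D}\preccurlyeq\lang{\DE,\asymp}\preccurlyeq\lang{\DA,\asymp}\preccurlyeq\lang{\D}.
\]
The second step is Proposition~\ref{pro:DE}. The third is Proposition~\ref{pro:DA} together with $\vDash\inc{G}\leftrightarrow\D_G\bot$.
\end{proof}

Corollaries~\ref{cor:DA} and~\ref{cor:DE} and Proposition~\ref{pro:const} prove the Theorem.

\subsection{The number of agents and the number of worlds}

The last proposition is not needed for the Theorem. It shows that the assumption $|A|\geq2$ is necessary, and that any two pointed models witnessing Fact~\ref{fct:DE} must include a model with at least three worlds.

\begin{prop}\label{pro:sharp}
\leavevmode
\begin{enumerate}
  \item If $|A|=1$, then $\lang{\DE}\approx\lang{\DA}\approx\lang{\D}$ over every class of belief models.
  \item For any $A$, we have $\lang{\DE}\approx\lang{\DA}$ over the belief models with at most two worlds.
\end{enumerate}
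\end{prop}
\begin{proof}
The equivalences in Propositions~\ref{pro:DA} to~\ref{pro:const} make no assumption on $|A|$ or on the class of models. So only $\lang{\D}\preccurlyeq\lang{\DE}$ is needed for the first item, and only $\lang{\DA}\preccurlyeq\lang{\DE}$ for the second.
\begin{enumerate}
  \item The only group $G$ is a singleton, so $\vDash\inc{G}\leftrightarrow\lnot\DE_G\top$. Hence $\lang{\D}\preccurlyeq\lang{\DE,\asymp}\preccurlyeq\lang{\DE}$.
  \item Distinct members of $\MC_G(w)$ have disjoint non-empty conjecture sets, since a common world would make their union consistent. With at most two worlds, there is thus no such set, or exactly one, or two singletons. In each of the three cases, $\DA_G\varphi$ is equivalent at $w$ to $\DE_G\top\rightarrow(\DE_G\varphi\land\lnot\DE_G\lnot\varphi)$. \qedhere
\end{enumerate}
\end{proof}

\section{Summary and further work}\label{sec:end}

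For two or more agents, the hierarchy $\lang{\DE}\prec\lang{\DA}\prec\lang{\D}$ follows from two definability equivalences and two valuations on a three-world frame. It holds over all belief models and over KD45 models, and adding the inconsistency constant makes the three languages equally expressive.

Bisimulations are still useful for describing modal equivalence in general. \citet{Lindqvist2024} characterise it for their two languages on image-finite models, and \citet{Ding2026} do so for a broad family of bundled modalities. Those characterisations are separate from the hierarchy and have not been treated here, nor have the results of \citet{Lindqvist2024} on the preservation of doxastic properties.

A natural next question concerns succinctness. The equivalences of Propositions~\ref{pro:DA} and~\ref{pro:DE} grow exponentially with the size of the group, and the arguments above do not say whether this growth is avoidable.

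\end{document}
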